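\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{An Elementary Convergence Proof for Two-Stage Zeroth-Order Beamforming with Inexact Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Pougkakiotis, Hashmi and Kalogerias for iZoSGA, a zeroth-order method that tunes intelligent reflecting surfaces while solving the short-term beamforming problem inexactly. The existing analysis first shows that the long-term objective is differentiable and identifies its gradient. We never differentiate that objective. Instead, we compare two slopes of one concave function of a real variable, bounding one by optimality of the precoder and the other by optimality of the proximal point. This gives the original bound over the full range of parameters, with slightly smaller constants and without a weak convexity hypothesis. Two conditions that the original proof uses tacitly are made explicit, and we show that the theorem is false if either is dropped.
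\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{assive} \emph{Intelligent Reflecting Surfaces} (IRSs) let a wireless network shape its own propagation environment. A surface is best reconfigured rarely, whereas transmit precoders can react to every channel realization. Their joint design is therefore a \emph{two-stage stochastic program}. In practice, the dependence of the channel on the surface is unknown, and the nonconvex precoding problem is solved only approximately, for instance by a few iterations of WMMSE \cite{wmmse}.

Hashmi, Pougkakiotis and Kalogerias \cite{zosga} addressed the first difficulty with ZoSGA, which probes the channel at two random perturbations of the IRS parameters. The same authors addressed the second in \cite{izosga}. Their main result \cite[Theorem 2]{izosga} states that the inexact variant, iZoSGA, drives the expected squared gradient of a Moreau envelope down at rate $T^{-1/2}$, to a level set by the smoothing radius and the average oracle error.

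The proof of that result has two layers. The \emph{first layer}, largely imported from \cite{zosga}, relates the search direction to the gradient of the long-term objective. It uses the theory of lower-$C^2$ functions, the differentiability of functions that are both weakly convex and weakly concave, a Danskin-type formula, differentiation under the expectation, and a Wirtinger chain rule. The \emph{second layer} is the argument of Davis and Drusvyatskiy \cite[Section 3.1]{dd}, which combines a subgradient inequality, quadratic growth of the proximal subproblem, and a telescoping sum. The shortest version of it that we know \cite[Theorem 2.1]{ddnote} assumes that the direction is an unbiased subgradient, so it does not remove the first layer. The later work \cite{pk} needs less regularity, but concerns a different algorithm and the stationarity of a smoothed surrogate. We know of no other proof for iZoSGA.

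\textit{In this work}, the differentiability theory, the subgradient inequality and the quadratic growth step are all replaced by one chord inequality on the interval $[0,1]$ (Lemma \ref{lem:chord}). It holds for each channel realization and is then integrated, so no limit is exchanged with an expectation and no measurable selection of optimal precoders is needed. We also write the search direction as the two-point estimator of a \emph{scalar} function, which makes its moment bounds a matter of a few lines (Lemma \ref{lem:probe}). Beyond calculus, the only result we quote in the proof is the classical formula for the gradient of a Moreau envelope.

Several ingredients are borrowed. The telescoping sum is that of \cite{dd,ddnote}, where the analogue of Lemma \ref{lem:chord} for a true subgradient also appears. Touching a concave value function from below by a smooth function is an idea of Benveniste and Scheinkman \cite{bs}, and we use it in the one-sided form of Milgrom and Segal \cite{ms}. The Gaussian identity in Lemma \ref{lem:probe} is standard in zeroth-order optimization \cite{ns}. Our contribution is the direct passage from second-stage optimality to progress toward the proximal point.

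Section \ref{sec:prelim} sets up the problem and treats the estimator. Section \ref{sec:conv} completes the proof. The next two sections are not needed for it: Section \ref{sec:gap} applies the same chord argument to oracle errors measured in utility, and Section \ref{sec:ex} gives two counterexamples to the literal reading of the hypotheses in \cite{izosga}. Section \ref{sec:concl} concludes.

\textit{Notation:} We regard $\mathbb{C}^n$ as $\R^{2n}$, with inner product $\langle a,b\rangle=\Re(a^{\mathsf H}b)$. All derivatives are real, and Jacobians carry the operator norm. A function $g$ is $\rho$-weakly concave if $g-\frac{\rho}{2}\|\cdot\|^2$ is concave, and $\rho$-weakly convex if $-g$ is $\rho$-weakly concave. The left and right derivatives of a function $q$ of one variable are $q'_-$ and $q'_+$.

\section{Problem Formulation and Preliminary Results}\label{sec:prelim}

\subsection{Problem Formulation}
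Let $\Theta\subset\R^S$ be the set of IRS parameters and $\cW\subset\mathbb{C}^{M_U}$ the set of precoders. The effective channel $H(\theta,\omega)\in\mathbb{C}^{M_U}$ is defined for all $\theta\in\R^S$ and is measurable in a random state $\omega$. Given a real-valued utility $F(W,z)$, put
\[
G(W,\theta,\omega)\triangleq F(W,H(\theta,\omega)),\qquad
V(\theta,\omega)\triangleq\max_{W\in\cW}G(W,\theta,\omega),
\]
and let $\cW^*(\theta,\omega)$ be the set of maximizers. We write $\nabla G$ for the gradient in $\theta$. The two-stage problem is
\begin{equation}\tag{2SP}
\max_{\theta\in\Theta}\ \big\{f(\theta)\triangleq\E\{V(\theta,\omega)\}\big\}.
\end{equation}

\subsection{Assumptions}
The hypotheses listed in \cite{izosga} are as follows.

\begin{assumption}\label{as:A}\leavevmode
\begin{itemize}
\item[] \textbf{(A1)} $F$ is of class $C^2$.
\item[] \textbf{(A2)} $\cW$ is compact, and $\Theta$ is compact and convex, with diameter $\Delta_\Theta$.
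\item[] \textbf{(A3)} For a.e.\ $\omega$, the map $H(\cdot,\omega)$ is $C^2$ on $\R^S$. On $\Theta$, it is bounded by $B_H$, it is $L_{H,0}$-Lipschitz, and its Jacobian is $L_{H,1}$-Lipschitz.
\item[] \textbf{(A4)} For a.e.\ $\omega$, the function $V(\cdot,\omega)$ is $\widetilde\rho(\omega)$-weakly concave on $\Theta$, where $\widetilde\rho>0$ is integrable.
\item[] \textbf{(A5)} The states $\omega_0,\omega_1,\dots$ are independent copies of $\omega$.
\end{itemize}
\end{assumption}

The algorithm probes the channel outside $\Theta$, and its iterates may lie on the boundary of $\Theta$. Conditions (A3) and (A4) must therefore be understood in the following sense.

\begin{assumption}\label{as:B}\leavevmode
\begin{itemize}
\item[] \textbf{(B1)} The two Lipschitz bounds in (A3) hold on $\R^S$.
\item[] \textbf{(B2)} For each boundary point $\theta$ of $\Theta$ and a.e.\ $\omega$, the function $V(\cdot,\omega)$ is differentiable at $\theta$, or is weakly concave (with any modulus) on some ball around $\theta$.
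\end{itemize}
\end{assumption}

The proof in \cite{izosga} relies on both conditions (Remark \ref{rem:compare}), and the theorem fails without either one (Section \ref{sec:ex}). Throughout, $\rho$ is any number with $\rho\ge\E\{\widetilde\rho(\omega)\}$.

\subsection{Technical Results}
By (A1), $\nabla_zF$ is bounded and Lipschitz on the compact convex set $\operatorname{conv}\cW\times\{\|z\|\le B_H\}$. By the chain rule, $\nabla G$ is the image of $\nabla_zF$ under the transposed Jacobian of $H$, whose norm is at most $L_{H,0}$. Hence there are constants $B_F$ and $L_{f,1}$ such that, for each $\theta\in\Theta$, a.e.\ $\omega$, and all $W,W'\in\cW$,
\begin{align}
\|\nabla_zF(W,H(\theta,\omega))\|&\le 2B_F,\label{eq:BF}\\
\|\nabla G(W,\theta,\omega)-\nabla G(W',\theta,\omega)\|&\le L_{f,1}\|W-W'\|.\label{eq:Lf}
\end{align}
In particular, the functions $G(W,\cdot,\omega)$ are uniformly bounded and uniformly Lipschitz on $\Theta$, and so are $V(\cdot,\omega)$ and $f$. An average of concave functions is concave, so $f$ is $\rho$-weakly concave on $\Theta$ by (A4).

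\subsection{The Zeroth-order Gradient Approximation in Scalar Form}
Fix $(W,\theta,\omega)$ and define the real-valued function
\[
h(u)\triangleq\big\langle\nabla_zF(W,H(\theta,\omega)),\,H(u,\omega)\big\rangle,\qquad u\in\R^S.
\]
For $\mu>0$ and $U\sim\mathcal N(0,I_S)$, the search direction of iZoSGA is
\begin{equation}\label{eq:D}
D_\mu(\theta,\omega,U;W)\triangleq\frac{h(\theta+\mu U)-h(\theta-\mu U)}{2\mu}\,U.
\end{equation}
In \cite[Eq.\ (6)]{izosga} this vector is written as $\mu^{-1}\big(\Re(c)\Re(\Delta)+\Re(jc)\Im(\Delta)\big)U$, where $\Delta=H(\theta+\mu U,\omega)-H(\theta-\mu U,\omega)$ and the row vector $c=\frac12(\partial_{\Re z}F-j\,\partial_{\Im z}F)$ is the Wirtinger cogradient. The two expressions agree, because $\Re(c)=\frac12\partial_{\Re z}F$ and $\Re(jc)=\frac12\partial_{\Im z}F$.

\begin{lemma}\label{lem:probe}
Let Assumptions \ref{as:A} and \ref{as:B} hold. For $\theta\in\Theta$, a.e.\ $\omega$ and all $W\in\cW$, the vector $D=D_\mu(\theta,\omega,U;W)$ satisfies
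\[
\E_U\{\|D\|^2\}\le C_2\triangleq4B_F^2L_{H,0}^2(S^2+2S),\qquad
\|\E_U\{D\}-\nabla G(W,\theta,\omega)\|\le\beta\triangleq2\mu B_FL_{H,1}\sqrt S.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:BF} and (B1), $h$ is $2B_FL_{H,0}$-Lipschitz and $\nabla h$ is $2B_FL_{H,1}$-Lipschitz. Thus $\|D\|\le2B_FL_{H,0}\|U\|^2$, and $\E\{\|U\|^4\}=S^2+2S$ gives the first bound. Symmetry of $U$ and integration by parts against the Gaussian density give
\[
\E_U\{D\}=\mu^{-1}\E_U\{h(\theta+\mu U)U\}=\E_U\{\nabla h(\theta+\mu U)\},
\]
with no boundary terms because $h$ grows at most linearly. The second bound follows from $\nabla h(\theta)=\nabla G(W,\theta,\omega)$ and $\E\{\|U\|\}\le\sqrt S$.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:conv}

\begin{definition}\label{def:oracle}
An \emph{inexact oracle} at $\theta\in\Theta$, with \emph{error} $\varepsilon$, is a measurable map $\omega\mapsto\tW(\omega)\in\cW$ such that $\operatorname{dist}(\tW(\omega),\cW^*(\theta,\omega))\le\varepsilon(\omega)$ for a.e.\ $\omega$, where $\varepsilon$ is measurable.
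\end{definition}

The error may be arbitrarily large. We take its expectation to be finite, since the bounds below are otherwise trivial.

\subsection{The Projected Stochastic Ascent Scheme}
Given $\theta_0\in\Theta$, $\eta>0$, $\mu>0$ and an integer $T>0$, iZoSGA performs the following steps for $t=0,\dots,T$:
\begin{enumerate}
\item Draw $\omega_t$ and $U_t\sim\mathcal N(0,I_S)$, independently of each other and of the past.
\item Evaluate an inexact oracle at $\theta_t$ on the state $\omega_t$, obtaining $\tW_t$ with error $\varepsilon_t$.
\item Set $D_t=D_\mu(\theta_t,\omega_t,U_t;\tW_t)$ and $\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t+\eta D_t)$.
\end{enumerate}
The oracle and its error may depend measurably on the past. The output is $\theta_{t^*}$, where $t^*$ is an independent uniform index in $\{0,\dots,T\}$.

\subsection{Convergence Analysis}
\textit{Moreau Envelope:} Let $\phi=-f$ on $\Theta$ and $\phi=+\infty$ elsewhere. For $\bar\rho>\rho$, define
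\[
\phi^{1/\bar\rho}(\theta)\triangleq\min_{u}\Big\{\phi(u)+\frac{\bar\rho}{2}\|u-\theta\|^2\Big\}.
\]
For any proper, closed, $\rho$-weakly convex function, and hence for our $\phi$, the minimizer $\hat\theta$ is unique and the envelope is $C^1$, with
\begin{equation}\label{eq:moreau}
\nabla\phi^{1/\bar\rho}(\theta)=\bar\rho\,(\theta-\hat\theta);
\end{equation}
see \cite[Lemma 2.2]{dd}. The task is thus to bound $\|\hat\theta-\theta\|$. The next lemma says that the gradient computed with the oracle's precoder points toward $\hat\theta$ on average, up to the oracle error.

\begin{lemma}\label{lem:chord}
Let Assumptions \ref{as:A} and \ref{as:B} hold. Fix $\theta\in\Theta$, put $d=\hat\theta-\theta$, and let $\tW$ be an inexact oracle at $\theta$ with error $\varepsilon$. Then
\[
\E\{\langle\nabla G(\tW,\theta,\omega),d\rangle\}\ge(\bar\rho-\rho)\|d\|^2-L_{f,1}\E\{\varepsilon\}\|d\|.
\]
\end{lemma}
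\begin{proof}
Fix $\omega$ outside a null set, and let
\[
q(s)\triangleq V(\theta+sd,\omega)-\tfrac12\widetilde\rho(\omega)s^2\|d\|^2,\qquad s\in\R.
\]
By (A4), $q$ is concave on $[0,1]$. By (A4) if $\theta$ is interior, and by (B2) otherwise, $q$ is either differentiable at $0$ or a concave function plus a quadratic near $0$. In both cases $q'_+(0)\le q'_-(0)$.

Choose $W^*\in\cW^*(\theta,\omega)$ with $\|\tW-W^*\|\le\varepsilon$. We have $V(\cdot,\omega)\ge G(W^*,\cdot,\omega)$, with equality at $\theta$. Difference quotients with $s<0$ therefore give $q'_-(0)\le\langle\nabla G(W^*,\theta,\omega),d\rangle$. With \eqref{eq:Lf}, we obtain for $0\le s<1$
\begin{equation}\label{eq:upper}
\frac{q(1)-q(s)}{1-s}\le q'_+(0)\le q'_-(0)\le\langle\nabla G(\tW,\theta,\omega),d\rangle+L_{f,1}\varepsilon\|d\|.
\end{equation}
On the other hand, comparing the minimizer $\hat\theta$ with the feasible point $\theta+sd$ gives $f(\hat\theta)-f(\theta+sd)\ge\frac{\bar\rho}{2}(1-s^2)\|d\|^2$. Since $\E\{\widetilde\rho\}\le\rho$, this yields
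\begin{equation}\label{eq:lower}
\E\Big\{\frac{q(1)-q(s)}{1-s}\Big\}\ge\frac{1+s}{2}(\bar\rho-\rho)\|d\|^2.
\end{equation}
Take expectations of the two ends of \eqref{eq:upper}, apply \eqref{eq:lower}, and then let $s\uparrow1$ in the factor $(1+s)/2$.
\end{proof}

We can now prove the main theorem of \cite{izosga}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:A} and \ref{as:B} hold, and run iZoSGA with any $\eta,\mu>0$. For $\bar\rho>\rho$, define
\[
R\triangleq\frac{\phi^{1/\bar\rho}(\theta_0)-\min\phi+\frac12C_2\bar\rho(T+1)\eta^2}{(T+1)\eta},\qquad
\bar C_1\triangleq2\Delta_\Theta\bigg(\frac{L_{f,1}}{T+1}\sum_{t=0}^T\E\{\varepsilon_t\}+2\mu B_FL_{H,1}\sqrt S\bigg),
\]
where $C_2=4B_F^2L_{H,0}^2(S^2+2S)$. Then
\begin{equation}\label{eq:main}
\E\big\{\|\nabla\phi^{1/\bar\rho}(\theta_{t^*})\|^2\big\}\le\frac{\bar\rho}{\bar\rho-\rho}\Big(R+\frac{\bar\rho}{2}\bar C_1\Big).
\end{equation}
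In particular, if $\bar\rho=2\rho$, $\Delta_f\ge\phi^{1/(2\rho)}(\theta_0)-\min\phi$ and $\eta=\sqrt{\Delta_f/(C_2\rho(T+1))}$, then
\begin{equation}\label{eq:tuned}
\E\big\{\|\nabla\phi^{1/(2\rho)}(\theta_{t^*})\|^2\big\}\le4\sqrt{\frac{\Delta_f\rho C_2}{T+1}}+2\rho\bar C_1.
\end{equation}
\end{theorem}
\begin{proof}
Put $d_t=\hat\theta_t-\theta_t$, so that $\|d_t\|\le\Delta_\Theta$. Condition on the past, which fixes $\theta_t$, $d_t$ and the oracle. Averaging over $U_t$ by Lemma \ref{lem:probe}, over $\omega_t$ by Lemma \ref{lem:chord}, and finally over the past gives
\begin{equation}\label{eq:align}
\E\{\langle D_t,d_t\rangle\}\ge(\bar\rho-\rho)\E\{\|d_t\|^2\}-\Delta_\Theta\big(L_{f,1}\E\{\varepsilon_t\}+\beta\big).
\end{equation}
As in \cite{dd}, use $\hat\theta_t$ as a candidate in the minimum defining $\phi^{1/\bar\rho}(\theta_{t+1})$. Projection onto $\Theta$ does not increase the distance to $\hat\theta_t\in\Theta$, so
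\[
\phi^{1/\bar\rho}(\theta_{t+1})\le\phi(\hat\theta_t)+\frac{\bar\rho}{2}\|d_t-\eta D_t\|^2
=\phi^{1/\bar\rho}(\theta_t)-\bar\rho\eta\langle D_t,d_t\rangle+\frac{\bar\rho\eta^2}{2}\|D_t\|^2.
\]
Sum over $t$ and take expectations. Since $\phi^{1/\bar\rho}\ge\min\phi$ and $\E\{\|D_t\|^2\}\le C_2$,
\begin{equation}\label{eq:sum}
\frac{\bar\rho}{T+1}\sum_{t=0}^T\E\{\langle D_t,d_t\rangle\}\le R.
\end{equation}
Inserting \eqref{eq:align} gives $\bar\rho(\bar\rho-\rho)\E\{\|d_{t^*}\|^2\}\le R+\frac{\bar\rho}{2}\bar C_1$, which is \eqref{eq:main} by \eqref{eq:moreau}. For the stated $\bar\rho$ and $\eta$ we have $R\le2\sqrt{\Delta_f\rho C_2/(T+1)}$, and \eqref{eq:tuned} follows.
\end{proof}

\begin{remark}\label{rem:compare}
\normalfont We check that nothing in \cite[Theorem 2]{izosga} has been lost. None of this is used above.
\begin{enumerate}
\item \emph{The bounds.} The original has $\sqrt{MS}$, with an integer $M\ge1$, where our $\bar C_1$ has $\sqrt S$. It has $4\rho\bar C_1$ where \eqref{eq:tuned} has $2\rho\bar C_1$. All other terms coincide.
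\item \emph{The modulus.} The original takes $\rho=\max\{\E\{\widetilde\rho\},\E\{\widehat\rho\}\}$, where $\widehat\rho(\omega)$ is a weak \emph{convexity} modulus of $V(\cdot,\omega)$ that is assumed integrable. This is one admissible choice of our $\rho$.
\item \emph{The constants.} The cogradient $c$ has half the norm of $\nabla_zF$, so $B_F$ is the constant of \cite[Lemma 1]{izosga}. In \cite[Lemma 2]{izosga}, $L_{f,1}$ is defined by the averaged form of \eqref{eq:Lf} for random precoders. Apply that form to pairs that equal $(W,W')$ on an arbitrary event and coincide elsewhere. This gives \eqref{eq:Lf} a.e.\ with the same constant, first for a countable dense set of pairs and then, by continuity, for all.
\item \emph{Assumption \ref{as:B}.} The estimates in \cite[Lemma 3]{izosga} apply $L_{H,0}$ and $L_{H,1}$ at the points $\theta\pm\mu U$, which range over $\R^S$. This is (B1). The original proof also uses that, at every $\theta\in\Theta$, the vector $\E\{\nabla G(W^*,\theta,\omega)\}$ is the same for all measurable selections $W^*$ of maximizers. Comparing selections that maximize and minimize one coordinate of $\nabla G$ shows that all maximizers then share one gradient, for a.e.\ $\omega$. By Danskin's theorem \cite{danskin}, $V(\cdot,\omega)$ is then differentiable at $\theta$. So (B2) holds whenever that step is valid.
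\end{enumerate}
\end{remark}

Let $\bar\varepsilon=\frac1{T+1}\sum_t\E\{\varepsilon_t\}$ and $\mu=\mathcal O(T^{-1/2})$. With the other constants fixed, \eqref{eq:tuned} gives $\E\{\|\nabla\phi^{1/(2\rho)}(\theta_{t^*})\|\}\le\epsilon+\mathcal O(\sqrt{\bar\varepsilon})$ after $\mathcal O(S^2\epsilon^{-4})$ iterations. The discussion following the theorem in \cite{izosga} quotes $\sqrt S$ in place of $S^2$. That count does not follow from either version of the bound, and we do not claim it.

\section{Measuring the Oracle Error in Utility}\label{sec:gap}
The quality of a precoder is more naturally described by its utility gap
\[
\gamma_t\triangleq V(\theta_t,\omega_t)-G(\tW_t,\theta_t,\omega_t)
\]
than by a distance. In \cite[Section IV]{izosga}, the gap is converted into a distance by a \L{}ojasiewicz inequality with an unknown exponent. If (A4) holds slightly beyond $\Theta$, no conversion is needed: we replace the left derivative in \eqref{eq:upper} by a short chord. Errors in value have been treated before for minimax problems \cite{jnj} and for convex two-stage programs \cite{guigues}.

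For $r>0$, let $\Theta_r=\{u:\operatorname{dist}(u,\Theta)\le r\}$. On this convex set $\|H\|\le B_H+rL_{H,0}$. By (A1), (B1) and the chain rule, $\nabla G(W,\cdot,\omega)$ therefore has a Lipschitz constant $\ell$ on $\Theta_r$ that is common to all $W\in\cW$ and a.e.\ $\omega$.

\begin{theorem}\label{thm:gap}
In the setting of Theorem \ref{thm:main}, suppose that (A4) holds on $\Theta_r$. Fix $a>0$ with $a\Delta_\Theta\le r$ and $a(\bar\rho+\ell)\le\bar\rho-\rho$. Then
\[
\E\big\{\|\nabla\phi^{1/\bar\rho}(\theta_{t^*})\|^2\big\}\le\frac{2\bar\rho}{\bar\rho-\rho}\bigg(R+\bar\rho\Delta_\Theta\beta+\frac{\bar\rho}{a(T+1)}\sum_{t=0}^T\E\{\gamma_t\}\bigg).
\]
\end{theorem}
\begin{proof}
Keep the notation of Lemma \ref{lem:chord}, and let $\gamma$ be the utility gap of $\tW$. Now $a<1$ and $q$ is concave on $[-a,1]$. We have $V(\theta,\omega)=G(\tW,\theta,\omega)+\gamma$ and $V(\theta-ad,\omega)\ge G(\tW,\theta-ad,\omega)$. Concavity and Taylor's inequality thus give
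\[
\frac{q(1)-q(1-a)}{a}\le\frac{q(0)-q(-a)}{a}\le\frac{\gamma}{a}+\langle\nabla G(\tW,\theta,\omega),d\rangle+\frac a2\big(\ell+\widetilde\rho(\omega)\big)\|d\|^2.
\]
Taking expectations and using \eqref{eq:lower} with $s=1-a$, we get
\[
\E\{\langle\nabla G(\tW,\theta,\omega),d\rangle\}+\frac{\E\{\gamma\}}{a}\ge\Big(\bar\rho-\rho-\frac a2(\bar\rho+\ell)\Big)\|d\|^2\ge\frac{\bar\rho-\rho}{2}\|d\|^2.
\]
With this in place of Lemma \ref{lem:chord}, inequality \eqref{eq:align} becomes
\[
\E\{\langle D_t,d_t\rangle\}\ge\frac{\bar\rho-\rho}{2}\E\{\|d_t\|^2\}-\Delta_\Theta\beta-\frac{\E\{\gamma_t\}}{a}.
\]
Insert this into \eqref{eq:sum} and apply \eqref{eq:moreau}.
\end{proof}

\section{Counterexamples}\label{sec:ex}
We show that neither part of Assumption \ref{as:B} can be omitted, here or in \cite{izosga}. In both examples the channel is deterministic, $S=M_U=1$, $\Theta=[0,1]$, $\cW$ is the closed unit disk, $\theta_0=0$, and the oracle is exact. Moreover, $H(\theta)=V(\theta)=\theta$ on $\Theta$. Assumption \ref{as:A} holds with $L_{H,0}=1$ and $L_{H,1}=0$, and we may take $\widetilde\rho=\widehat\rho=\rho=1$ and $B_F=\frac12$. Thus $\bar C_1=0$ and $C_2=3$.

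For $\bar\rho=2$, the proximal point of $0$ minimizes $-u+u^2$, so it equals $\frac12$. Hence $|\nabla\phi^{1/2}(0)|=1$ and $\phi^{1/2}(0)-\min\phi=\frac34$. With $\Delta_f=1$ and $T=191$, both \eqref{eq:tuned} and its counterpart in \cite{izosga} would assert
\begin{equation}\label{eq:false}
\E\big\{|\nabla\phi^{1/2}(\theta_{t^*})|^2\big\}\le4\sqrt{3/192}=\tfrac12.
\end{equation}

\subsection{A Channel that Bends Outside the Feasible Set}
Fix any $\mu>0$. Let $F(W,z)=\Re z$, and let $H$ be a smooth real function equal to $|\theta|$ outside an interval $(-b,0)$. Then $V=H$ is smooth, so (B2) holds. At $\theta=0$, the direction \eqref{eq:D} vanishes whenever $\mu|U|\ge b$. Hence $\theta_0=\dots=\theta_T=0$ with probability at least $\mathbb P(|U|\ge b/\mu)^T$. For small $b$ this exceeds $\frac12$, contradicting \eqref{eq:false}.

\subsection{A Value Function with a Kink on the Boundary}
Let $H(\theta)=\theta$ on $\R$, so that (B1) holds, and let $F(W,z)=\langle W,z\rangle$. Then $V(\theta)=|\theta|$. At $\theta=0$ every precoder is optimal, so an exact oracle may return $W=0$. The direction \eqref{eq:D} is then zero, the iterates never move, and the left side of \eqref{eq:false} equals $1$.

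\section{Conclusions}\label{sec:concl}
The convergence theorem for iZoSGA follows from a scalar Gaussian estimate, a chord inequality and a telescoping sum. No gradient or subgradient of the long-term objective enters the argument. The proof also shows where regularity beyond the feasible set is needed, and, when weak concavity holds on a fixed neighborhood of that set, it extends to oracles whose accuracy is known only in terms of utility.

\begin{thebibliography}{99}
\bibitem{wmmse} Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, ``An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~9, pp.~4331--4340, 2011.

\bibitem{zosga} H. Hashmi, S. Pougkakiotis, and D. Kalogerias, ``Model-free learning of two-stage beamformers for passive IRS-aided network design,'' arXiv:2304.11464, 2023.

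\bibitem{izosga} S. Pougkakiotis, H. Hashmi, and D. Kalogerias, ``Data-driven learning of two-stage beamformers in passive IRS-assisted systems with inexact oracles,'' arXiv:2410.24154, 2024.

\bibitem{dd} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, no.~1, pp.~207--239, 2019.

\bibitem{ddnote} D. Davis and D. Drusvyatskiy, ``Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions,'' arXiv:1802.02988, 2018.

\bibitem{pk} S. Pougkakiotis and D. Kalogerias, ``Inexact zeroth-order nonsmooth and nonconvex stochastic composite optimization and applications,'' arXiv:2508.11519, 2025.

\bibitem{bs} L. M. Benveniste and J. A. Scheinkman, ``On the differentiability of the value function in dynamic models of economics,'' \emph{Econometrica}, vol.~47, no.~3, pp.~727--732, 1979.

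\bibitem{ms} P. Milgrom and I. Segal, ``Envelope theorems for arbitrary choice sets,'' \emph{Econometrica}, vol.~70, no.~2, pp.~583--601, 2002.

\bibitem{ns} Yu. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol.~17, no.~2, pp.~527--566, 2017.

\bibitem{danskin} J. M. Danskin, \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem{jnj} C. Jin, P. Netrapalli, and M. I. Jordan, ``What is local optimality in nonconvex-nonconcave minimax optimization?'' arXiv:1902.00618, 2019.

\bibitem{guigues} V. Guigues, ``Inexact stochastic mirror descent for two-stage nonlinear stochastic programs,'' arXiv:1805.11732, 2018.
\end{thebibliography}

\end{document}
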